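# Learning From Bags When Responses Are Rare: An Equivalence With Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that groups unlabeled examples into bags and pays for one OR-label per bag, when a positive example triggers the label only with a small probability $\rho$. The learner sees all features, may choose bags adaptively, and has unlimited computation. Fix a distribution and a class of VC-dimension $d$. We prove that any such learner with $N$ examples and $m\ll 1/(\rho d\log^3N)$ labels can be simulated, round by round, by $O(m)$ statistical queries with tolerance of order $1/(m\rho N)$. Conversely, statistical queries can be answered from disjoint bags using a number of labels that does not depend on $\rho$. Hence, when $d$ and $\rho N$ are polynomial, bags remove the factor $1/\rho$ from the label complexity exactly for the classes that are learnable by statistical queries under the given distribution. If responses are persistent and each example may be tested $\Delta$ times, the threshold moves to about $\rho^{-1/\Delta}$, and this exponent is exact. The results use no hardness assumption. The main tool is a dense model theorem for VC classes with error measured in Hellinger distance. We also give a polynomial-time algorithm that learns hyperplanes over the Boolean cube from disjoint, adaptively chosen bags, under any distribution.

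## 1 Introduction

Three experimenters want to train a classifier, and each of them pays per test. An advertiser displays a page of products and records whether it was clicked, but even an attractive product is clicked once in thousands of displays. A chemist pools samples and checks for a reaction, but only a few members of an active family actually react. An engineer feeds a batch of inputs to a program and waits for a crash, but a faulty input causes one only under unusual timing.

In each case a whole set of examples, called a *bag*, can be tested for the price of one. Positive outcomes are rare, so pooling seems the obvious way to save labels. Sabato, Srebro and Tishby (2010) justified it for a teacher who never misses a positive example. They assume a realizable class whose hypotheses all have positive rate $\alpha$. For small target errors, random bags of size about $1/\alpha$ then shrink their bound on the number of labels by a factor of order $\alpha\log(1/\alpha)$, whatever the class. They ask for an analysis without the simplifying assumptions, which accounts for teacher errors and for the cost of examples.

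The examples above contain a second source of rarity. The *concept* may be rare, or the *response* of a positive example may be rare. We determine when bags can overcome the second kind. The answer is given by the statistical query (SQ) model of Kearns (1998), and not by the VC-dimension. Let $\rho$ be the probability that a positive example responds. Testing examples one at a time costs a number of labels proportional to $1/\rho$. For a fixed distribution we show the following.

- A learner with $N$ examples that uses much fewer than $1/(\rho d\log^3N)$ labels can be simulated by statistical queries (Theorem 1). This holds for every task and every rule for choosing bags.
- Statistical queries can be answered from disjoint bags, at a label cost independent of $\rho$ (Theorem 2). With polynomial $d$ and $\rho N$, the factor $1/\rho$ can therefore be removed if and only if the class is SQ-learnable (Corollary 1).
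- If responses are persistent and each example enters at most $\Delta$ bags, the boundary between SQ learning and learning from a full sample lies at $\rho^{-1/\Delta}$ labels, up to factors polynomial in $d$, $\Delta$, $\log N$ and the inverse error (Theorem 3).

Our teacher is the noisy-OR of Multi-Instance Learning (Maron and Lozano-Pérez, 1998), known in group testing as dilution noise (Atia and Saligrama, 2012). Blum and Kalai (1998) answer statistical queries from random bags, at a label cost that grows with the bag size. Chen et al. (2023) compute gradients from the label proportions of bags grouped by their features. These works concern the easier direction, from bags to estimates of expectations.

For the other direction, the closest results are the equivalences of SQ learning with local privacy (Kasiviswanathan et al., 2011), with bounded communication per example (Ben-David and Dichterman, 1998; Steinhardt et al., 2016), and with low-precision gradient descent (Abbe et al., 2021). The last of these also has a threshold beyond which full PAC learning returns. In those models the learner has restricted access to each example. Here it sees every feature vector, and a bag can be an arbitrary function of the whole sample, so a bag need not correspond to any function on the domain. The main step is to show that it nevertheless behaves like one. We are not aware of an earlier characterization for this setting.

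Section 2 describes the setting and Section 3 proves the equivalence. Section 4 gives an efficient algorithm that handles both sources of rarity at once.

## 2 Problem Setting

Let $\mathcal X$ be a finite domain, whose size appears in none of the bounds. Let $D$ be a distribution on $\mathcal X$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension at most $d$, where $d\ge1$. The target is $c\in\mathcal H$. A positive example *responds* with probability $\rho$, independently of the other examples, and a negative example never responds. With $\beta=\mathbb P[c(X)=1]$, a single test is positive with probability $\alpha=\rho\beta$. The case $\rho=1$ is the teacher of Sabato et al. (2010).

Learning proceeds as follows.

1. A pool $x_1,\dots,x_N$ is drawn independently from $D$ and shown to the learner.
2. For $t=1,\dots,m$, the learner chooses a bag $S_t\subseteq[N]$, using the pool, the earlier labels and its own random bits. The label is $1$ if some example in $S_t$ responds, and $0$ otherwise.
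3. The learner produces an output.

The learner may know $D$, $\mathcal H$ and $\rho$. If it submits its bags in batches, each batch is a *round*. It *learns to error $\epsilon$* if, for every $c\in\mathcal H$, it outputs $h$ with $\mathbb P[h(X)\ne c(X)]\le\epsilon$ with probability at least $3/4$. We measure the pool by $n=\rho N$. We assume $n\ge1$, since the learner can ignore extra examples.

Responses can behave in two ways, which coincide when the bags are disjoint.

- **Fresh responses** are redrawn for every bag, as with clicks. Examples may be reused without limit. We set $M=m+1$.
- **Persistent responses** are drawn once per example, as with chemical samples. Each example may enter at most $\Delta$ bags. We set $M=\sum_{\ell=0}^{\Delta}\binom m\ell\le(m+1)^\Delta$.

The main theorem also covers *graded* targets $f$ in the convex hull $\operatorname{conv}\mathcal H$, for which $x$ responds with probability $1-(1-\rho)^{f(x)}$. This includes every $f:\mathcal X\to[0,1]$ whose level sets $\{f>u\}$ belong to $\mathcal H$, such as a monotone function of a linear score. A Boolean $f$ gives the model above.

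A *statistical query* with tolerance $\tau$ is a function $g:\mathcal X\to[0,1]$. A valid oracle returns any number within $\tau$ of $\mathbb E_D[gf]$. An SQ algorithm may depend on $D$ and $\mathcal H$. For Boolean targets this is the usual model for a fixed distribution, because

$$\mathbb E\,\varphi(X,c(X))=\mathbb E\,\varphi(X,0)+\mathbb E[\varphi(X,1)c(X)]-\mathbb E[\varphi(X,0)c(X)].$$

Let $s(\epsilon)$ be the least integer $s$ such that some randomized algorithm, making $s$ queries of tolerance $1/s$, achieves error at most $\epsilon$ with probability $2/3$ for every $c\in\mathcal H$ and every valid oracle.

## 3 Theoretical Analysis

We first bound what any choice of bags can reveal. We then show how to choose bags so as to answer statistical queries, and finally derive the label complexity.

### 3.1 The Power of Training on Bags

**Theorem 1.** *There is a universal constant $C$ for which the following holds. Let $\rho\le1/2$ and $\delta\in(0,1)$. Consider a learner with fresh or persistent responses such that*

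$$M\le\frac{\delta^2}{C\rho\, d\ln^3N}.$$

*Then there is an SQ algorithm with the same number of rounds, making at most $2M$ queries of tolerance $\tau=\delta^2/(CMn)$, with the following property. For every $f\in\operatorname{conv}\mathcal H$ and every valid oracle, its output is within total variation distance $\delta$ of the learner's output.*

The theorem concerns the number and tolerance of the queries. The simulation is not claimed to be computationally efficient.

The law of a bag's label depends on $\sum_{j\in S}f(x_j)$, a sum over specific points. An oracle only reports averages over $D$. The next lemma connects the two, for all subsets of the pool at once.

**Lemma 1 (Dense model).** *Let $N\ge2$. With probability at least $1-1/N$ over the pool, for every $S\subseteq[N]$ there is $g_S:\mathcal X\to[0,12]$ such that for all $f\in\operatorname{conv}\mathcal H$,*

$$\Bigg(\sqrt{\sum_{j\in S}f(x_j)}-\sqrt{N\,\mathbb E_D[g_Sf]}\Bigg)^2\le C_0\,d\ln^3N, \tag{1}$$

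*where $C_0$ is a universal constant.*

The proof is in the appendix. Dense model theorems go back to Green and Tao (2008), and we follow the plan of Reingold et al. (2008), a minimax step followed by sampling. Their conclusions bound an additive error. The square-root form (1) is what gives the exact exponent of $\rho$. It is optimal up to logarithms. To see this, let $D$ be uniform on a very large domain, let $\mathcal H$ consist of the sets of $d$ points, and let $S$ contain $d$ examples.

For discrete distributions write $\operatorname{Hel}(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. This quantity is subadditive over products and does not increase under processing. It satisfies $\operatorname{TV}\le\sqrt{2\operatorname{Hel}}$, and

$$\operatorname{Hel}(\operatorname{Poi}(u),\operatorname{Poi}(v))=1-e^{-(\sqrt u-\sqrt v)^2/2}\le\tfrac12(\sqrt u-\sqrt v)^2. \tag{2}$$

We also need a known chain rule (see Jayram, 2009). A short proof of the version we use is in the appendix.

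**Lemma 2.** *Let $P$ and $Q$ be two laws of a finite sequence of discrete variables. Let $e_t$ be the value of $\operatorname{Hel}$ between their conditional laws for step $t$, given the past. If $\mathbb E_P\sum_te_t\le\eta$, then $\operatorname{TV}(P,Q)\le4\sqrt\eta$.*

*Proof of Theorem 1.* The SQ algorithm draws a pool from $D$ and runs the learner on it, making up the labels. It gives up if the pool violates Lemma 1, which happens with probability at most $1/N\le\rho$. Fix a good pool, the learner's random bits, the target, and a deterministic oracle. Randomized oracles follow by averaging.

Let $\lambda=-\ln(1-\rho)\le2\rho$ and $a(S)=\sum_{j\in S}f(x_j)$. To estimate $a(S)$, the algorithm asks the query $g_S/12$, receives $v$, and sets $b(S)=12N\max(v,0)$. By (1) and the inequality $(\sqrt u-\sqrt{u'})^2\le|u-u'|$,

$$\big(\sqrt{a(S)}-\sqrt{b(S)}\big)^2\le F\triangleq2C_0d\ln^3N+24N\tau. \tag{3}$$

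We compare the true process $P$ with a simulated process $Q$ using Lemma 2.

**Fresh responses.** The true label of $S_t$ indicates whether a $\operatorname{Poi}(\lambda a(S_t))$ variable is nonzero. The algorithm uses $\operatorname{Poi}(\lambda b(S_t))$ instead. By (2) and (3), $\sum_te_t\le m\lambda F/2$.

**Persistent responses.** Give example $j$ an independent $\operatorname{Poi}(\lambda f(x_j))$ number of *tokens*, and let it respond if it has at least one. This produces the correct law of responses.

The bags chosen so far partition $[N]$ into *cells*, where two examples share a cell if they belong to the same bags. We consider the process that reveals the number of tokens $K(A)$ in each cell $A$ when the cell is created. These numbers determine the labels. The first step reveals $K([N])\sim\operatorname{Poi}(\lambda a([N]))$. Each later step splits one cell $A$ into nonempty parts $A_1=A\cap S_t$ and $A_2=A\setminus S_t$.

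The history depends on the tokens only through the counts in the current cells. Given the history, the tokens of $A$ are therefore placed independently, with probabilities proportional to $f(x_j)$. Hence

$$K(A_1)\sim\operatorname{Bin}\big(K(A),\,a(A_1)/a(A)\big),$$

where $K(A)=0$ if $a(A)=0$.

The algorithm draws $K([N])$ from $\operatorname{Poi}(\lambda b([N]))$. It then splits the counts with probability $b(A_1)/(b(A_1)+b(A_2))$, or $1/2$ if the denominator vanishes. There are at most $M$ final cells, so at most $2M$ cells are ever created and queried. The cells created by a batch of bags are known once the batch is chosen, so rounds are preserved.

Define the *load* of a cell by $w(A)=K(A)/a(A)$, with $w(A)=0$ when $a(A)=0$. Consider a split with $a(A)>0$, and put

$$u=\big(\sqrt{a(A_1)},\sqrt{a(A_2)}\big),\qquad v=\big(\sqrt{b(A_1)},\sqrt{b(A_2)}\big).$$

For a single token, the value of $\operatorname{Hel}$ between the true and simulated choices is

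$$\frac12\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|^2\le\frac{2\|u-v\|^2}{\|u\|^2}\le\frac{4F}{a(A)}.$$

If $v=0$, the last expression exceeds $1$ and the bound is trivial. By subadditivity over the tokens, the split contributes at most $4F\,w(A)$.

It remains to bound the total load of the cells that are split. Under $P$, each part of a cell $A$ has conditional expected load at most $w(A)$. Call the number of bags containing a cell its *level*. Let $\Phi_{t,\ell}$ be the expected total load of the cells of level $\ell$ after $t$ bags. A new bag turns a cell of level $\ell$ into at most one cell of level $\ell$ and at most one of level $\ell+1$. Therefore

$$\Phi_{t+1,\ell}\le\Phi_{t,\ell}+\Phi_{t,\ell-1},\qquad\Phi_{0,0}\le\lambda,$$

and by induction $\Phi_{t,\ell}\le\lambda\binom t\ell$. Only cells of level less than $\Delta$ can be split. Including the first step, we obtain

$$\mathbb E_P\sum e_t\le\frac{\lambda F}2+4F\lambda\sum_{t<m}\sum_{\ell<\Delta}\binom t\ell=\frac{\lambda F}2+4F\lambda(M-1)\le4\lambda FM.$$

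**Conclusion.** In both cases, Lemma 2 bounds the distance between the outputs by $\rho+8\sqrt{\lambda FM}$. Moreover,

$$\lambda FM\le4C_0M\rho\,d\ln^3N+48Mn\tau\le(4C_0+48)\,\delta^2/C.$$

The assumption on $M$ also gives $\rho=O(\delta^2/C)$. For large enough $C$, the distance is at most $\delta$. □

With fresh responses and a Boolean target, the theorem also applies to a teacher whose response probability is any function of the bag size bounded by $\rho$, and whose labels are flipped at random. The learner can imitate such a teacher by dropping examples from its bags and flipping labels itself.

### 3.2 Choosing the Bags

Random bags, which suffice when $\rho=1$, cannot remove the factor $1/\rho$ at any bag size.

**Proposition 1.** *Let $\rho\le1/2$, and let $c$ and $c'$ have the same positive rate $\beta>0$. Suppose each bag consists of $r$ new independent draws from $D$. For any $r$, deciding between $c$ and $c'$ with success probability $3/4$ under each requires $m\ge1/(32\rho)$.*

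*Proof.* Let $a$ and $a'$ count the positives in a bag under $c$ and $c'$. Then $\mathbb E(\sqrt a-\sqrt{r\beta})^2\le\operatorname{Var}(a)/(r\beta)\le1$, and the same holds for $a'$. Thus $\mathbb E(\sqrt a-\sqrt{a'})^2\le4$. By (2), one labeled bag contributes at most $2\lambda\le4\rho$ to $\operatorname{Hel}$. The total variation distance between the two samples is then at most $\sqrt{8\rho m}$, and it must be at least $1/2$. □

The remedy is to let the features decide which examples enter a bag.

**Theorem 2.** *Let $\rho\in(0,1]$, let the target be Boolean, and let $\bar\beta\in(0,1]$ be a known upper bound on $\beta$. With probability $1-\delta$, any $q$ statistical queries can be answered with tolerance $\tau\bar\beta$ using*

$$m=q\left\lceil18\,\tau^{-2}\ln(2q/\delta)\right\rceil$$

*disjoint bags and at most $m/(\rho\bar\beta)$ examples. The number of rounds is preserved, and $D$ need not be known.*

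*Proof.* Let $r=\lfloor1/(\rho\bar\beta)\rfloor$. To form a bag for the query $g$, take $r$ unused examples and keep each example $x$ with probability $g(x)$. The label is $0$ with probability $\psi(u)=(1-\rho u)^r$, where $u=\mathbb E[gc]\in[0,\bar\beta]$. On this interval,

$$|\psi'|\ge\rho r(1-1/r)^{r-1}\ge\rho r/e\ge1/(6\bar\beta).$$

By Hoeffding's inequality, $m/q$ such bags estimate $\psi(u)$ to within $\tau/6$ with probability $1-\delta/q$. Clip the estimate to the range of $\psi$ and invert. □

For a graded target and $\rho\le1/2$, the response probability divided by $\rho$ lies between $f$ and $f+\rho$. The same procedure with $\bar\beta=1$ then has tolerance $\tau+\rho$.

### 3.3 The Label Complexity

We now combine the two directions. Let $n_0=(d/\epsilon)\ln(2/\epsilon)$.

**Theorem 3.** *Let $\rho\le1/2$ and $\epsilon\in(0,1)$, and consider learning $\mathcal H$ under $D$ to error $\epsilon$.*

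*(a) Every learner, with fresh or persistent responses, has*

$$M=\Omega\left(\min\left\{\frac1{\rho\,d\ln^3N},\ \frac{s(\epsilon)}n\right\}\right).$$

*(b) With $s=s(\epsilon/3)$, there is a learner with disjoint bags for which $m$ and $n$ are $O(s^3\ln(2s))$.*

*(c) There is a one-round learner with single examples for which $m=N=O(n_0/\rho)$.*

*(d) With persistent responses, there is a one-round learner for which $n=O(n_0)$ and $m=O(\Delta\,n_0^{1+1/\Delta}\rho^{-1/\Delta})$.*

*Proof.* (a) Apply Theorem 1 with $\delta=1/12$. Either its assumption on $M$ fails, or we obtain an SQ algorithm with success probability $2/3$, which gives $s(\epsilon)=O(Mn)$.

(b) Run the SQ algorithm a constant number of times, answering its queries by Theorem 2 with $\bar\beta=1$ and $\delta=1/10$. With probability at least $4/5$, more than half of the outputs have error at most $\epsilon/3$. Return an output that is within distance $2\epsilon/3$ of more than half of the outputs, with distance measured under $D$. Its error is at most $\epsilon$.

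(c) Give each example an independent coin of bias $\rho$, so that it responds if it is positive and its coin is heads. The examples with heads form an independent sample from $D$. Take $n$ to be a large constant times $n_0$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $9/10$ this sample meets every set $\{c=1,h=0\}$, $h\in\mathcal H$, of mass greater than $\epsilon/2$. Return the $h\in\mathcal H$ of least positive rate that equals $1$ on all responding examples. Its false negatives have mass at most $\epsilon/2$. Its positive rate is at most $\beta$, so its false positives have no greater mass.

(d) We recover the responses of the pool in (c) by a standard group testing design (see Gandikota et al., 2019). Form $\Delta$ groups of $B=\lceil20n(20N)^{1/\Delta}\rceil$ bags each. Put every example in one uniformly random bag of each group. With probability at least $19/20$, at most $20n$ examples respond. In that case, a given non-responding example has all of its bags positive with probability at most $(20n/B)^\Delta\le1/(20N)$. Thus all responses are recovered with probability at least $9/10$, and we proceed as in (c). □

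**Corollary 1.** *Let $(\mathcal H_k,D_k)$ be a sequence of problems whose VC-dimension is polynomial in $k$. Assume fresh responses, or persistent responses with a fixed $\Delta$. The following are equivalent.*

*(i) The SQ complexity $s(\epsilon)$ is polynomial in $k$ and $1/\epsilon$.*

*(ii) There is a polynomial $p$ such that, for every $\rho\le1/2$, error $\epsilon$ can be achieved with $p(k,1/\epsilon)$ labels and $p(k,1/\epsilon)/\rho$ examples.*

*Proof.* Theorem 3(b) shows that (i) implies (ii). For the converse, let $\rho\to0$ in Theorem 3(a). The first term of the minimum tends to infinity while $M$ and $n$ stay bounded, so $s(\epsilon)=O(Mn)$. □

For a class that is hard for statistical queries, almost the whole factor $1/\rho$ remains, even with unlimited computation.

**Corollary 2.** *Consider parities under the uniform distribution on $\{0,1\}^d$, with $\epsilon=1/4$, $2^{-d/6}\le\rho\le1/2$ and $n\le2^{d/6}$. With fresh responses, every learner has $m+1=\Omega(1/(\rho d^4))$, while $O(d/\rho)$ single examples suffice. With persistent responses, every learner has $(m+1)^\Delta=\Omega(1/(\rho d^4))$, while $O(\Delta d^2\rho^{-1/\Delta})$ labels suffice.*

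*Proof.* We recall the argument of Kearns (1998) and Blum et al. (1994). By Parseval's identity, the answer $\mathbb E[g]/2$ is valid with tolerance $1/s$ for all but $s^2/4$ parities. Any output is within error $1/4$ of at most four parities. Hence $s^3/4+4\ge\frac23\,2^d$, and $s(1/4)=\Omega(2^{d/3})$. Apply Theorem 3, using $\ln N\le d$. □

Some bound on the pool is necessary. If $n$ is a large constant times $d\,2^d$, the pool is likely to contain $d/\rho$ copies of each unit vector. One bag of copies then acts as a membership query, and $d$ labels identify the parity.

Since Theorem 1 preserves rounds, the proof of Corollary 1 also matches one-round learners with non-adaptive SQ algorithms. The masked parities of Kasiviswanathan et al. (2011) are learnable under the uniform distribution by polynomially many adaptive queries, but not by polynomially many non-adaptive ones. For this class, feedback from the teacher decides whether the factor $1/\rho$ can be removed.

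## 4 Finding a Separating Hyperplane using Disjoint Bags

Theorem 2 removes the dependence on $\rho$. If the concept is rare as well, a useful error guarantee must be small relative to $\beta$. Running an SQ algorithm directly at this accuracy would cost a power of $1/\beta$. We avoid this by a cascade in the style of Viola and Jones (2001), implemented with statistical queries as in the boosting of Aslam and Decatur (1993).

Let $L$ be a distribution-free SQ learner for $\mathcal H$, with queries $\varphi:\mathcal X\times\{0,1\}\to[0,1]$. Given $\bar\beta\ge\beta$ and $\epsilon\in(0,1)$, set $\theta=\epsilon\bar\beta/8$ and $T=\lceil\log_2(1/\theta)\rceil$. For $R\subseteq\mathcal X$, let $p_R$ and $\nu_R$ be the masses of the positive and negative examples in $R$. Let $D_R$ be the equal mixture of $D$ conditioned on these two sets.

**Table 1: The cascade algorithm**

1. Initialize $R=\mathcal X$.
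2. Repeat, with at most $T$ calls to $L$:
   - (a) Estimate $p_R$ and $\nu_R$ to within $\theta$.
   - (b) If the estimate of $\nu_R$ is at most $2\theta$, return $\mathbf 1_R$. Otherwise, if the estimate of $p_R$ is at most $2\theta$, return the zero function.
   - (c) Run $L$ on $D_R$ with error $\epsilon/(8T)$ and failure probability $1/(8T)$, obtaining $h$. Replace $R$ by $R\cap\{h=1\}$.

**Theorem 4.** *Suppose each call to $L$ makes at most $q$ queries of tolerance $\tau\le1$. For every $D$ and every known $\rho\in(0,1]$, the cascade can be implemented with*

$$O\big(Tq\,(\tau\epsilon)^{-2}\ln(2Tq)\big)$$

*disjoint bags, and achieves error at most $\epsilon\bar\beta$ with probability $3/4$. It does not need to know $D$. Its running time is polynomial in that of $L$ and in $1/\tau$, $1/\epsilon$ and $1/(\rho\bar\beta)$.*

*Proof.* Suppose all estimates are accurate and all calls to $L$ succeed. Each call removes at most an $\epsilon/(4T)$ fraction of the positives in $R$, so the total positive mass lost is at most $2\theta$. Each call also at least halves $\nu_R$. The algorithm therefore stops after at most $T$ calls, and either output has error at most $5\theta\le\epsilon\bar\beta$.

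In step (c) we have $p_R,\nu_R\ge\theta$. The expectation of a query under $D_R$ is

$$\frac{\mathbb E[\varphi(X,1)\mathbf 1_Rc]}{2p_R}+\frac{\mathbb E[\varphi(X,0)\mathbf 1_R]-\mathbb E[\varphi(X,0)\mathbf 1_Rc]}{2\nu_R},$$

where $p_R=\mathbb E[\mathbf 1_Rc]$ and $\nu_R=\mathbb E[\mathbf 1_R]-p_R$. Estimating each of these expectations to within $\tau\theta/8=(\tau\epsilon/64)\bar\beta$ gives tolerance $\tau$, and also suffices for step (a). The expectations involving $c$ are supplied by Theorem 2. The others need only unlabeled examples. We allow total failure probability $1/8$ for the estimates and $1/8$ for the calls to $L$. □

Hyperplanes over $\{0,1\}^k$ have a polynomial-time distribution-free SQ learner (Dunagan and Vempala, 2008; Balcan and Feldman, 2015; see also Daniely and Feldman, 2019). They can therefore be learned to error $\epsilon\bar\beta$, under any distribution, from $\operatorname{poly}(k,1/\epsilon,\log(1/\bar\beta))$ labels and in time $\operatorname{poly}(k,1/\epsilon,1/(\rho\bar\beta))$. For $\rho=1$, this is a provably efficient counterpart to the local search of Sabato et al. (2010). Like their procedure, it tests each example at most once. Unlike their procedure, it inspects the features and uses several rounds.

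## 5 Summary

When positive labels are rare because the concept is rare, bags save labels for every VC class. When they are rare because positive examples seldom respond, we have shown that the label savings are governed by statistical queries. With fresh responses, and a pool only polynomially larger than $1/\rho$, an SQ-learnable class needs a number of labels independent of $\rho$. A sufficiently SQ-hard class needs nearly as many labels as it would without bags. Retesting persistent responses $\Delta$ times lowers the barrier to $\rho^{-1/\Delta}$.

Two questions remain open. The upper and lower bounds on the threshold differ by factors polynomial in $d$ and $\log N$. In addition, our simulation of bags by queries preserves query complexity, and we do not know when it can also preserve running time.

## A Proofs omitted from the text

*Proof of Lemma 1.* The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, and both of its arguments in (1) are linear in $f$. It therefore suffices to prove (1) for $f=h\in\mathcal H$. For $R\subseteq\mathcal X$, write $\#R=|\{j:x_j\in R\}|$.

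**Step 1: a good event.** Let $J=\lceil\log_2N\rceil$, and let $\sigma$ range over $2^{-1},\dots,2^{-J}$. Set $k_\sigma=\lceil4\ln N/\sigma\rceil$. Let $\mathcal R_\sigma$ be the family of sets

$$\Big\{x:\sum_{i=1}^{k_\sigma}t_ih_i(x)\ge t_0\Big\},\qquad h_i\in\mathcal H,\ t_i\in\mathbb R.$$

Apply Sauer's lemma to $\mathcal H$ and to halfspaces in $\mathbb R^{k_\sigma}$. It shows that $\mathcal R_\sigma$ induces at most $\Pi_\sigma=(2N+1)^{(d+2)k_\sigma}$ patterns on any $2N$ points.

Let $\#'R$ be the count in an independent second pool. By Jensen's inequality,

$$\mathbb E\max_{R\in\mathcal R_\sigma}e^{(\#R-3ND(R))/2}\le\mathbb E\max_{R\in\mathcal R_\sigma}e^{(\#R-3\#'R)/2}\le\Pi_\sigma.$$

For the last inequality, fix the $2N$ points and swap the $j$th points of the two pools independently with probability $1/2$. For a fixed pattern, the expectation factors over $j$. Each factor is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, and so is at most $1$.

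By Markov's inequality and a union bound over the $J\le N$ scales, with probability at least $1-1/N$,

$$\#R\le3ND(R)+2\ln(N^2\Pi_\sigma)\qquad\text{for all }\sigma\text{ and all }R\in\mathcal R_\sigma. \tag{4}$$

Assume (4) from now on, and fix $S\subseteq[N]$.

**Step 2: duality.** For $a,b\ge0$,

$$(\sqrt a-\sqrt b)^2=\sup_{z>0}\big[(1-z)b+(1-1/z)a\big].$$

We thus need $g\in[0,12]^{\mathcal X}$ such that, for all $h\in\mathcal H$ and $z>0$,

$$(1-z)N\,\mathbb E_D[gh]+(1-1/z)\sum_{j\in S}h(x_j)\le C_0d\ln^3N. \tag{5}$$

By compactness, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to satisfy the average of (5) under each finitely supported distribution $\mu$ on pairs $(h,z)$, with $g$ depending on $\mu$.

Fix $\mu$, and define

$$U(x)=\mathbb E_\mu\,z^{h(x)},\qquad V(x)=\mathbb E_\mu\,z^{-h(x)}.$$

Since $h$ is Boolean, the average of the left side of (5) equals $N\,\mathbb E_D[g(1-U)]+\sum_{j\in S}(1-V(x_j))$. Choose $g=12\cdot\mathbf 1[U>1]$. It remains to prove

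$$\sum_{j=1}^N(1-V(x_j))_+\le12N\,\mathbb E_D(U-1)_++C_0d\ln^3N. \tag{6}$$

**Step 3: separating level sets.** Fix $\sigma$ and write $k=k_\sigma$. Let

$$B_\sigma=\{V\le1-\sigma\},\qquad B'_\sigma=\{U>1+\sigma/2\}.$$

Draw $k$ independent pairs $(h_i,z_i)$ from $\mu$, and let

$$R=\Big\{x:\prod_{i=1}^kz_i^{h_i(x)}\ge e^{3k\sigma/4}\Big\}.$$

Taking logarithms shows that $R\in\mathcal R_\sigma$. Apply Markov's inequality to the reciprocal of the product, and to the product itself. This gives

$$\begin{aligned}
x\in B_\sigma&\ \Longrightarrow\ \mathbb P[x\notin R]\le e^{3k\sigma/4}V(x)^k\le e^{-k\sigma/4}\le1/N,\\
x\notin B'_\sigma&\ \Longrightarrow\ \mathbb P[x\in R]\le e^{-3k\sigma/4}U(x)^k\le e^{-k\sigma/4}\le1/N.
\end{aligned}$$

Hence some $R\in\mathcal R_\sigma$ satisfies $\#(B_\sigma\setminus R)+ND(R\setminus B'_\sigma)\le2$. Applying (4) to this $R$ yields

$$\#B_\sigma\le3ND(B'_\sigma)+6+2\ln(N^2\Pi_\sigma). \tag{7}$$

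**Step 4: summing over scales.** Since $V>0$, we have pointwise

$$(1-V)_+\le2^{-J}+\sum_\sigma\sigma\mathbf 1_{B_\sigma},\qquad\sum_\sigma\sigma\mathbf 1_{B'_\sigma}\le4(U-1)_+.$$

Together with (7), this bounds the left side of (6) by

$$1+12N\,\mathbb E_D(U-1)_++\sum_\sigma\sigma\big(6+2\ln(N^2\Pi_\sigma)\big).$$

Because $\sigma k_\sigma\le4\ln N+1$, each of the $J$ terms in the last sum is $O(d\ln^2N)$. This proves (6). □

*Proof of Lemma 2.* We may assume $\eta\le1/4$. Let $Z_t$ be the square root of the likelihood ratio $Q/P$ of the first $t$ steps, with $Z_0=1$. Then $\mathbb E_P[Z_t\mid\text{past}]=Z_{t-1}(1-e_t)$. Let $\zeta$ be the first time at which $Z_t>2$, or the final time if there is none. Since $Z_{t-1}\le2$ for $t\le\zeta$,

$$1-\mathbb E_PZ_\zeta=\mathbb E_P\sum_{t\le\zeta}Z_{t-1}e_t\le2\eta.$$

The left side is the value of $\operatorname{Hel}$ between the two laws of the sequence stopped at $\zeta$. These laws are therefore within total variation distance $2\sqrt\eta$. Also, $\mathbb E_PZ_\zeta^2\le1$, so

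$$P[Z_\zeta>2]\le\mathbb E_P(Z_\zeta-1)^2\le2-2\,\mathbb E_PZ_\zeta\le4\eta.$$

Couple the stopped sequences optimally. The full sequences agree whenever the stopped sequences agree and $Z_\zeta\le2$. Hence $\operatorname{TV}(P,Q)\le2\sqrt\eta+4\eta\le4\sqrt\eta$. □
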